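\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Minimax Regret of Online Linear Optimization with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online linear optimization with bandit feedback over $n$ rounds, with $N$ actions in $\R^d$ and losses bounded by $1$. Bubeck, Cesa-Bianchi and Kakade obtained a regret of $2\sqrt{3dn\log N}$, and of order $d\sqrt{n\log n}$ for compact action sets. We first give a strategy with regret $(1+o(1))\sqrt{2dn\log(N/d)}$ as $N/d\to\infty$. We prove that this is optimal, leading constant included, whenever $\log N=o(d)$ and $d\log(N/d)=o(n)$. We then determine the minimax regret up to universal constants for all $n\ge1$ and $d,N\ge2$. For compact sets and $n\ge d^2$ it is of order $d\sqrt{n\log(2n/d^2)}$, so the logarithm that was recently removed from the stochastic problem is unavoidable in the adversarial one. The same argument shows that the minimax regret on the Euclidean ball is of order $\sqrt{dn\log(2n/d)}$ for $n\ge d\ge2$.
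\end{abstract}

\section{Introduction}
Online linear optimization with bandit feedback is a game of $n$ rounds on a known compact set $\cA\subset\R^d$. In round $t$ the player draws an action $a_t\in\cA$, while the adversary picks a vector $z_t$ such that $|a^\top z_t|\le1$ for all $a\in\cA$. The player pays $a_t^\top z_t$ and sees nothing else. Both sides may randomize. The adversary may react to earlier actions, and it is called \emph{oblivious} if it does not. Performance is measured by the regret
\[
R_n=\E\sum_{t=1}^n a_t^\top z_t-\min_{a\in\cA}\E\sum_{t=1}^n a^\top z_t .
\]
Our subject is the minimax regret
\[
V(n,d,N)=\sup_{\cA\subset\R^d,\ |\cA|\le N}\ \inf_{\text{player}}\ \sup_{\text{adversary}}R_n ,
\]
where $N=\infty$ allows every compact set. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

\subsection{Contributions and relation to earlier work}
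The main theorem of \citet{BCK12} states that exponential weights with John's exploration has regret at most $2\sqrt{3dn\log N}$. This bound has since been refined in two ways. Against oblivious adversaries, the information ratio bound of \citet{RV16} combined with minimax duality \citep{LS19} gives $\sqrt{2dn\log N}$. Separately, the contextual bound of \citet{Ito24}, applied with a single context, gives $O(\sqrt{dn\log(N/d)})$ for $N\ge2d$.

Our first contribution is the exact asymptotic value. With $L=\log(1+N/d)$, we give an explicit strategy that satisfies, for every $n$,
\begin{equation}\label{eq:upper}
R_n\le\sqrt{2dn\bigl(L+\log(1+L)+3\bigr)} .
\end{equation}
We match it with a lower bound, and conclude that
\begin{equation}\label{eq:sharp}
\frac{V(n,d,N)}{\sqrt{2dn\log(N/d)}}\to1
\qquad\text{whenever}\qquad
\frac Nd\to\infty,\quad\frac{\log N}{d}\to0,\quad\frac{d\log(N/d)}{n}\to0 .
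\end{equation}
This is a bandit counterpart of the classical value $\sqrt{2n\log N}$ for prediction with expert advice and losses in $[-1,1]$; see \citet{CL06}.

Our second contribution is the order of the minimax regret in every regime. For all $n\ge1$, $d\ge2$ and $2\le N\le\infty$,
\begin{equation}\label{eq:rate}
V(n,d,N)\asymp\min\Bigl\{n,\ \sqrt{dn\log(1+N/d)},\ d\sqrt{n\log(2+n/d^2)}\Bigr\}.
\end{equation}
The lower bound in \eqref{eq:rate} needs only oblivious adversaries, whereas our proof of \eqref{eq:sharp} uses an adaptive one. For compact sets, \eqref{eq:rate} closes the gap between the upper bound $d\sqrt{n\log n}$ of \citet{BCK12} and the lower bound $d\sqrt n$ of \citet{DHK08} and \citet{Sha15}. It also separates the adversarial problem from the stochastic one, where regret $O(d\sqrt n)$ is now known to be achievable on every compact set \citep{Wan26,Gop26}. On the Euclidean ball we obtain the order $\sqrt{dn\log(2n/d)}$, which was previously known up to logarithmic factors \citep{BCK12,JBIC26}.

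To our knowledge \eqref{eq:sharp} and \eqref{eq:rate} are new. The closest earlier lower bounds are as follows. The order $\sqrt{dn\log(N/d)}$ is necessary for $d$-armed bandits with $N$ experts, whose advice varies over time \citep{Ito24,CIM25}. For fixed actions with $\log(N/d)\le d$, a bound of that order, based on orthogonal codes and feedback-dependent losses, appears in Appendix~E.3 of a recent preprint \citep{Drift26}. \citet{BCC26} prove a lower bound of order $\sqrt{dn\log N}$ for a stronger criterion, the realized regret against an adaptive adversary. A factor $\sqrt{\log n}$ was shown to be necessary by \citet{LWZ19} when the action set changes between rounds. For \emph{convex} losses on an interval, Gao and Gao established the rate $\sqrt{n\log n}$ in 2026. We know their result through the account of \citet[Section~2.3]{HZ26}, and have not compared their construction with ours.

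\subsection{Outline}
Section~\ref{sec:alg} describes the strategy and the inequality behind it, and Section~\ref{sec:upper} proves \eqref{eq:upper}. Section~\ref{sec:cube} proves \eqref{eq:sharp} on subsets of the hypercube, together with a lower bound for i.i.d.\ losses. Section~\ref{sec:ball} exhibits the logarithmic factor on the sphere and on the ball. Section~\ref{sec:all} combines these results into \eqref{eq:rate}.

\section{Algorithm}\label{sec:alg}
Let $\cA$ consist of $N$ actions. We may assume that they span $\R^d$, since passing to their span only lowers the dimension. Let $\cP$ be the set of probability vectors on $\cA$, and put $P(p)=\sum_a p(a)aa^\top$. For $\kappa>0$ we regularize with the (negative) Bose--Einstein entropy
\[
F(p)=\sum_{a\in\cA}f(p(a)),\qquad f(x)=x\log x-\frac{1+\kappa x}{\kappa}\log(1+\kappa x).
\]
It is strictly convex, and
\begin{equation}\label{eq:f}
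f'(x)=\log\frac{x}{1+\kappa x},\qquad xf'(x)-f(x)=\frac1\kappa\log(1+\kappa x).
\end{equation}
We write $D_F(q,p)=F(q)-F(p)-(q-p)^\top\nabla F(p)$, and define $D_f$ in the same way. The strategy is given in Figure~\ref{fig:alg}. Both minimizers in it are unique, and their entries are positive because $f'(0^+)=-\infty$.

\begin{figure}[t]
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Algorithm:} \emph{Mirror descent with proximal exploration.}\\
\textbf{Parameters:} $\eta>0$ and $\kappa>0$.

\medskip
Start from the uniform distribution $q_1$. In round $t=1,\dots,n$:
\begin{itemize}
\item[(a)] Draw $a_t$ from
$\displaystyle p_t=\argmin_{p\in\cP}\Bigl\{D_F(p,q_t)-\frac{\eta^2}{6}\log\det P(p)\Bigr\}$.
\item[(b)] With $\tilde z_t=P(p_t)^{-1}a_ta_t^\top z_t$, set for each $a\in\cA$
\[
x_t(a)=-\eta\,a^\top\tilde z_t,\qquad g_t(a)=x_t(a)-\frac{1+2\kappa p_t(a)}{6}\,x_t(a)^2 .
\]
\item[(c)] Let $\displaystyle q_{t+1}=\argmin_{q\in\cP}\bigl\{D_F(q,p_t)-q^\top g_t\bigr\}$.
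\end{itemize}
\end{minipage}}
\caption{The strategy for a finite action set.}\label{fig:alg}
\end{figure}

In the analysis of \citet{BCK12}, mixing with a fixed exploration distribution costs a term of the same order as the main one. We do not mix, and we let the estimates be unbounded. The quadratic correction in step (b) makes this harmless, and step (a) pays for the bias that the correction creates. Log-determinant regularization of the sampling distribution was used by \citet{FGMZ20}, and the cancellation of a comparator's variance by a bias was used by \citet{ZL22}. The coefficients come from the next lemma, which holds for every real $x$. Its limit $\kappa\to0$ is the inequality $\exp(x-x^2/6)\le1+x+x^2/3$ of \citet{Del09}.

\begin{lemma}\label{lem:step}
Let $p>0$, $s=\kappa p$, $\alpha=(2+s)/6$ and $\beta=(1+2s)/6$. For all $x\in\R$ and $q\ge0$,
\[
q(x-\beta x^2)-D_f(q,p)\le p(x+\alpha x^2).
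\]
\end{lemma}
\begin{proof}
We first show that $H(x)=se^{x-\beta x^2}+e^{-s(x+\alpha x^2)}$ is at most $H(0)=1+s$. We have
\[
H'(x)/s=(1-2\beta x)e^{x-\beta x^2}-(1+2\alpha x)e^{-s(x+\alpha x^2)} .
\]
This is positive for $x\le-1/(2\alpha)$ and negative for $x\ge1/(2\beta)$. Between these points it has the sign of
\[
G(x)=\log(1-2\beta x)-\log(1+2\alpha x)+(1+s)x+(s\alpha-\beta)x^2 .
\]
Since $1/(1+y)\ge1-y$ for $y>-1$,
\[
G'(x)\le 1+s-2(\alpha+\beta)+2x\bigl(s\alpha-\beta+2\alpha^2-2\beta^2\bigr)=0,
\]
where we used $\alpha+\beta=(1+s)/2$ and $s\alpha-\beta=(s^2-1)/6=2\beta^2-2\alpha^2$. As $G(0)=0$, the maximum of $H$ is at $0$.

Put $g=x-\beta x^2$. We have shown that $1+s-se^g\ge e^{-s(x+\alpha x^2)}>0$. By \eqref{eq:f}, the concave function $q\mapsto qg-D_f(q,p)$ is stationary at $q^*=pe^g/(1+s-se^g)$, and its value there is
\[
\frac1\kappa\log\frac{1+\kappa q^*}{1+s}=-\frac1\kappa\log(1+s-se^g)\le p(x+\alpha x^2).\qedhere
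\]
\end{proof}

\section{Improved regret for finite action sets}\label{sec:upper}
The following bound places no restriction on the learning rate.

\begin{theorem}\label{th:upper}
For all $\eta,\kappa>0$, the strategy of Figure~\ref{fig:alg} satisfies
\[
R_n\le\frac{1+\log(1+N/\kappa)}{\eta}+\frac{\eta n(d+\kappa)}{2}.
\]
In particular, let $L=\log(1+N/d)$ and $\kappa=d/(1+L)$, and let $\eta$ balance the two terms. Then
\[
R_n\le\sqrt{2dn\bigl(L+\log(1+L)+3\bigr)} .
\]
\end{theorem}
\begin{proof}
Fix $b\in\cA$ and let $u$ be the point mass at $b$. Put $h_t(a)=a^\top P(p_t)^{-1}a$. Taking a trace, and using $p_t(a)aa^\top\preceq P(p_t)$, we get
\begin{equation}\label{eq:lev}
\sum_a p_t(a)h_t(a)=d,\qquad p_t(a)h_t(a)\le1 .
\end{equation}
We use the three-point identity $(u-p)^\top(\nabla F(p)-\nabla F(q))=D_F(u,q)-D_F(u,p)-D_F(p,q)$. The gradient of $\log\det P(p)$ at $p_t$ is $h_t$. First-order optimality in step (a) therefore gives
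\begin{equation}\label{eq:a}
\frac{\eta^2}{6}\bigl(h_t(b)-d\bigr)\le D_F(u,q_t)-D_F(u,p_t).
\end{equation}
Optimality in step (c), followed by Lemma~\ref{lem:step} in each coordinate, gives
\begin{align}
g_t(b)&=D_F(u,p_t)-D_F(u,q_{t+1})+q_{t+1}^\top g_t-D_F(q_{t+1},p_t)\nonumber\\
&\le D_F(u,p_t)-D_F(u,q_{t+1})+\sum_a p_t(a)\Bigl(x_t(a)+\frac{2+\kappa p_t(a)}{6}x_t(a)^2\Bigr).\label{eq:c}
\end{align}
Let $\E_t$ denote expectation given the past and $z_t$. Then $\E_tx_t(a)=-\eta a^\top z_t$, and $|a_t^\top z_t|\le1$ implies $\E_tx_t(a)^2\le\eta^2h_t(a)$. By \eqref{eq:lev},
\[
\E_tg_t(b)\ge-\eta b^\top z_t-\frac{\eta^2}{6}\bigl(h_t(b)+2\kappa\bigr),
\]
and the sum in \eqref{eq:c} has conditional mean at most $-\eta\E_ta_t^\top z_t+\eta^2(2d+\kappa)/6$. When we add \eqref{eq:a}, the terms in $h_t(b)$ cancel, leaving
\[
\eta\,\E_t(a_t-b)^\top z_t\le D_F(u,q_t)-\E_tD_F(u,q_{t+1})+\frac{\eta^2(d+\kappa)}{2}.
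\]
Summing over $t$ proves the first claim, because
\[
D_F(u,q_1)=F(u)-F(q_1)=\log\frac{N+\kappa}{1+\kappa}+\frac N\kappa\log\Bigl(1+\frac\kappa N\Bigr)-\frac{\log(1+\kappa)}{\kappa}\le\log\Bigl(1+\frac N\kappa\Bigr)+1 .
\]
For $\kappa=d/(1+L)$ we have $1+N/\kappa\le(1+L)e^L$. The second claim then follows from
\[
\Bigl(1+\frac1{1+L}\Bigr)\bigl(1+L+\log(1+L)\bigr)\le L+\log(1+L)+3 .\qedhere
\]
\end{proof}

\subsection{Compact sets, experts and computation}
A compact set $\cA$ spanning $\R^d$ lies in the unit ball of the norm $x\mapsto\sup_z|x^\top z|$, where $z$ ranges over the admissible loss vectors. By comparing volumes, $\cA$ contains an $\epsilon$-net for this norm with at most $(1+2/\epsilon)^d$ points. Playing on the net adds at most $\epsilon n$ to the regret. With $\epsilon=d/\sqrt n$, Theorem~\ref{th:upper} gives
\begin{equation}\label{eq:compact}
V(n,d,\infty)\le Cd\sqrt{n\log(2+n/d^2)} .
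\end{equation}

The proof of Theorem~\ref{th:upper} never compares the action vectors of different rounds. It therefore also covers linear bandits with $N$ experts: index $p_t$ by the experts, and form $P(p)$ on the span of their current suggestions. Each round requires solving two convex programs in $N$ variables. We make no claim of efficiency when $N$ is exponential in $d$.

\section{Optimal constant on subsets of the hypercube}\label{sec:cube}
In this section $\cA\subset\{-1,1\}^d$. If $\|\theta\|_1\le1$, there is a distribution on $\{\pm e_1,\dots,\pm e_d\}$ with mean $-\theta$. We say that the adversary \emph{sends the signal} $\theta$ when it draws $z_t$ from this distribution. The observation $y_t=-a_t^\top z_t$ is then a random sign with mean $a_t^\top\theta$. We compare signals through moments of likelihood ratios, as in the strong converse of \citet{Ari73}.

\begin{lemma}\label{lem:coin}
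Let $0<\lambda\le1$ and $|\mu|+|\delta|\le\Delta<1$. If $y$ is a random sign with mean $\mu$, then
\[
\E\Bigl(\frac{1+y(\mu+\delta)}{1+y\mu}\Bigr)^{1+\lambda}\le1+\frac{\lambda(1+\lambda)\delta^2}{2(1-\Delta)^2}.
\]
\end{lemma}
\begin{proof}
The ratio is $1+U$ with $U=y\delta/(1+y\mu)$. We have $\E U=0$, $|U|\le\Delta$ and $\E U^2=\delta^2/(1-\mu^2)\le\delta^2/(1-\Delta)$. Taylor's formula gives $(1+U)^{1+\lambda}\le1+(1+\lambda)U+\frac{\lambda(1+\lambda)}{2(1-\Delta)}U^2$.
\end{proof}

We need an action set all of whose large subsets are nearly isotropic. To build it we use the inequality of \citet{Tal95}: if $\phi$ is convex and $\ell$-Lipschitz for the Euclidean norm, and $X$ is a vector of independent uniform signs, then $\phi(X)$ deviates from its median by $r$ or more with probability at most $4\exp(-r^2/(16\ell^2))$. We write $\|\cdot\|_{\tr}$ and $\|\cdot\|_{\mathrm F}$ for the trace and Frobenius norms.

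\begin{lemma}\label{lem:set}
Let $0<\epsilon\le1/4$, $\gamma=\epsilon^4/16$ and $s=\lceil d/\gamma\rceil$, and suppose that $s\le N\le\exp(\gamma^2d/16)$. There are $v_1,\dots,v_N\in\{-1,1\}^d$ such that, for every probability vector $w$ with entries at most $1/s$, the matrix $S_w=\sum_jw_jv_jv_j^\top$ satisfies $\|S_w-I\|_{\tr}\le\epsilon^2d$.
\end{lemma}
\begin{proof}
By convexity it suffices to treat the case where $w$ is uniform on $s$ indices. Draw the $v_j$ independently and uniformly. Let $X$ be the $s\times d$ matrix formed by $s$ given vectors, and put $S=X^\top X/s$. The function $\phi(X)=\tr S^{1/2}=\|X\|_{\tr}/\sqrt s$ is convex and $\sqrt{d/s}$-Lipschitz. Since $\tr S=d$,
\[
2(d-\phi(X))=\|S^{1/2}-I\|_{\mathrm F}^2\le\|S-I\|_{\mathrm F}^2 .
\]
The right-hand side has mean $d(d-1)/s<\gamma d$, so the median of $\phi(X)$ is at least $d-\gamma d$ by Markov's inequality. Hence $\phi(X)\le d-2\gamma d$ with probability at most $4\exp(-\gamma^2ds/16)\le4N^{-s}$. As $4N^{-s}\binom Ns\le4/s!<1$, some outcome avoids this event for every set of $s$ indices. For that outcome,
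\[
\|S-I\|_{\tr}\le\|S^{1/2}-I\|_{\mathrm F}\,\|S^{1/2}+I\|_{\mathrm F}\le\sqrt{4\gamma d}\cdot2\sqrt d=\epsilon^2d .\qedhere
\]
\end{proof}

The adversary will favor one hidden action. In each round it damps its signal in the directions where an observation would be unusually informative. Lemma~\ref{lem:set} guarantees that little damping is needed.

\begin{theorem}\label{th:sharp}
Under the assumptions of Lemma~\ref{lem:set}, for every $0<\Delta\le\epsilon$,
\begin{equation}\label{eq:lower}
V(n,d,N)\ge\Delta n\left(1-2\epsilon-2\exp\Bigl(\frac{\epsilon n\Delta^2}{2(1-\epsilon)^2d}-\frac{\epsilon}{1+\epsilon}\log\frac N{3s}\Bigr)\right).
\end{equation}
In particular, along any sequence with $N/d\to\infty$, $\log N=o(d)$ and $d\log(N/d)=o(n)$,
\[
V(n,d,N)=(1+o(1))\sqrt{2dn\log(N/d)} .
\]
\end{theorem}
\begin{proof}
Fix a player on $\cA=\{v_1,\dots,v_N\}$. We define recursively signals $\theta_t(1),\dots,\theta_t(N)$ as functions of the history $(a_r,y_r)_{r<t}$. Put
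\[
\Lambda_t(j)=\prod_{r\le t}\bigl(1+y_ra_r^\top\theta_r(j)\bigr),\qquad\Phi_t=\sum_{j=1}^N\Lambda_t(j)^{1+\epsilon}.
\]
Call $j$ \emph{heavy} in round $t$ if $\Lambda_{t-1}(j)^{1+\epsilon}>\Phi_{t-1}/s$. Fewer than $s$ indices are heavy. Since $N\ge s$, we can choose a probability vector $w$ with
\[
\min\bigl\{\Lambda_{t-1}(j)^{1+\epsilon}/\Phi_{t-1},\,1/s\bigr\}\le w_j\le1/s\qquad\text{for all }j.
\]
Let $B_t$ be obtained from $S_w$ by replacing each eigenvalue $\sigma$ with $\max\{1,\sigma\}^{-1/2}$. Then
\[
0\preceq B_t\preceq I,\qquad B_tS_wB_t\preceq I,\qquad\tr(I-B_t)\le\|S_w-I\|_{\tr}\le\epsilon^2d .
\]
Set $\theta_t(j)=0$ if $j$ is heavy, and $\theta_t(j)=\Delta B_tv_j/d$ otherwise. In both cases $\|\theta_t(j)\|_1\le\Delta$. Let $\P_j$ be the law of the history when the adversary sends $\theta_t(j)$ in each round, and let $\P_0$ be its law when the signal is always $0$. On the history up to and including $a_t$, the density of $\P_j$ with respect to $\P_0$ is $\Lambda_{t-1}(j)$.

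We first bound the growth of $\Phi_t$. Whatever action is played,
\[
\sum_j\Lambda_{t-1}(j)^{1+\epsilon}\bigl(a_t^\top\theta_t(j)\bigr)^2\le\Phi_{t-1}\frac{\Delta^2}{d^2}\,a_t^\top B_tS_wB_ta_t\le\Phi_{t-1}\frac{\Delta^2}{d}.
\]
Lemma~\ref{lem:coin} with $\mu=0$ and $\lambda=\epsilon$ now gives, for all $t\le n$,
\begin{equation}\label{eq:Phi}
\E_0\Phi_t\le N\exp\Bigl(\frac{\epsilon(1+\epsilon)n\Delta^2}{2(1-\epsilon)^2d}\Bigr).
\end{equation}

Next we show that $a_t$ is a poor action against most of the adversaries. Suppose that $0\preceq Q\preceq I$ and $\tr Q\le\epsilon^2d$. By Lemma~\ref{lem:set}, the average of $v_j^\top Qv_j$ over any $s$ indices is at most $2\epsilon^2d$. Thus fewer than $s$ indices have $v_j^\top Qv_j>2\epsilon^2d$. We apply this to $Q=I-B_t$ and to $Q=B_ta_ta_t^\top B_t/d$. The latter has trace at most $1$, and the assumptions on $N$ force $\epsilon^2d\ge1$. Let $E_t$ consist of these two sets of exceptions and the heavy indices, so that $|E_t|\le3s$. For $j\notin E_t$,
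\[
(v_j-a_t)^\top\theta_t(j)\ge\Delta\bigl(1-2\epsilon^2-\sqrt2\,\epsilon\bigr)\ge\Delta(1-2\epsilon),
\]
and for every $j$ the left-hand side is at least $-\Delta$. The regret against adversary $j$ is therefore at least $\Delta\sum_t\bigl(1-2\epsilon-2\P_j(j\in E_t)\bigr)$. By H\"older's inequality,
\[
\frac1N\sum_j\P_j(j\in E_t)=\E_0\frac1N\sum_{j\in E_t}\Lambda_{t-1}(j)\le\Bigl(\frac{\E_0\Phi_{t-1}}{N}\Bigr)^{\frac1{1+\epsilon}}\Bigl(\frac{3s}{N}\Bigr)^{\frac\epsilon{1+\epsilon}} .
\]
Averaging the regret over $j$ and using \eqref{eq:Phi} proves \eqref{eq:lower}.

For the last claim, fix $\epsilon$ and take $\Delta=(1-\epsilon)^2\sqrt{2d\log(N/d)/n}$. All the assumptions hold eventually. The exponent in \eqref{eq:lower} tends to $-\infty$, because $(1-\epsilon)^2<1/(1+\epsilon)$ and $s/d$ is bounded. Hence $\liminf V/\sqrt{2dn\log(N/d)}\ge(1-\epsilon)^2(1-2\epsilon)$. Letting $\epsilon\to0$ gives the lower bound, and Theorem~\ref{th:upper} gives the upper bound.
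\end{proof}

\subsection{Independent and identically distributed losses}
If one gives up the constant, the adversary need not adapt. We use Kerdock codes \citep{Ker72,CCKS97}, keeping one word from each antipodal pair. For each $k\in\{4,16,64,\dots\}$ they provide a set $\cC_k\subset\{-1,1\}^k$ of $k^2/2$ vectors such that $|u^\top v|\le\sqrt k$ for distinct $u,v\in\cC_k$. (For $k=4$, take the sign vectors whose first entry is $1$.)

\begin{theorem}\label{th:iid}
Let $\cC\subset\cC_k$ have $M\ge2k$ elements, and let $m\ge1$. For every player on $\cC^m\subset\R^{mk}$ there are i.i.d.\ losses such that
\[
R_n\ge\frac1{70}\min\bigl\{n,\ m\sqrt{kn\log(M/k)}\bigr\}.
\]
In particular, if $d\ge4$ and $N\ge2d$, there is a set of at most $N$ actions in $\R^d$ on which i.i.d.\ losses force $R_n\ge c\min\{n,\sqrt{dn\log(N/d)},d\sqrt n\}$.
\end{theorem}
\begin{proof}
Let $\Delta=\frac14\min\{1,m\sqrt{k\log(M/k)/n}\}$. Draw $v=(v^1,\dots,v^m)$ uniformly from $\cC^m$, and send the signal $\Delta v/(mk)$ in every round. Fix a block $i$ and condition on the other blocks of $v$. Let $\P_u$ be the law of the history when $v^i=u$, and $\P_0$ its law when $v^i$ is replaced by $0$. Let $T_u(t)$ count the rounds $r\le t$ with $a_r^i=u$, and let $E_u=\{T_u(n)>n/k\}$. Fewer than $k$ of these events can occur together, so $\sum_u\P_0(E_u)\le k$.

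Let $\mu_t$ be the mean of $y_t$ under $\P_0$ given $a_t$, and define
\[
\delta_t=\frac{\Delta\,u^\top a_t^i}{mk}\,\mathbf 1\{T_u(t)\le n/k\},\qquad\Lambda=\prod_{t=1}^n\frac{1+y_t(\mu_t+\delta_t)}{1+y_t\mu_t}.
\]
The law with density $\Lambda$ with respect to $\P_0$ agrees with $\P_u$ up to and including the action that makes $E_u$ occur. Hence $\P_u(E_u)=\E_0[\Lambda\mathbf 1_{E_u}]$. The rounds with $a_t^i=u$ contribute at most $\Delta^2n/(m^2k)$ to $\sum_t\delta_t^2$, and so do the other rounds. By Lemma~\ref{lem:coin} with $\lambda=1$, the $t$-th factor of $\Lambda$ has conditional second moment at most $\exp(4\delta_t^2)$. It follows that $\E_0[\Lambda^2\exp(-4\sum_t\delta_t^2)]\le1$, and so
\[
\E_0\Lambda^2\le\exp\bigl(8\Delta^2n/(m^2k)\bigr)\le(M/k)^{1/2}.
\]
The Cauchy--Schwarz inequality gives $\frac1M\sum_u\P_u(E_u)\le(M/k)^{1/4}(k/M)^{1/2}\le2^{-1/4}$.

Block $i$ contributes at least $\Delta/(2m)$ to the regret in each round with $a_t^i\ne v^i$, and zero in the other rounds. Outside $E_{v^i}$ there are at least $3n/4$ rounds of the first kind. Summing over blocks, the regret averaged over $v$ is at least $\frac38(1-2^{-1/4})\Delta n\ge\Delta n/17$. This proves the first claim.

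For the second, we work in $\R^D$, where $D$ is the largest power of $4$ not exceeding $d$. If $N\le D^2/2$, take $m=1$, $k=D$ and $M=N$. Otherwise let $k$ be the smallest element of $\{4,16,\dots,D\}$ with $(k^2/2)^{D/k}\le N$, and take $m=D/k$ and $M=k^2/2$. Then $m^2k\log(M/k)=(D^2/k)\log(k/2)$. If $k=4$, this is at least $cd^2$. If $k>4$, it is at least $\frac D8\log N$, because the minimality of $k$ gives $\log N<(4D/k)\log(k^2/32)\le(8D/k)\log(k/2)$.
\end{proof}

\section{The logarithmic factor on the sphere and the Euclidean ball}\label{sec:ball}
On a sphere, an action reveals information about the best direction only in proportion to the regret it incurs. This is the basis of the lower bound of \citet{RT10}. We keep the best direction fixed, but let the strength of the signal grow exponentially in time. What the player has learned then soon becomes insufficient, and it has to pay again at each scale.

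Let $d\ge2$ and $m=d-1$, and let $\|\cdot\|$ be the Euclidean norm. On the cube $\mathcal Q=[-\frac1{2\sqrt m},\frac1{2\sqrt m}]^m$ define the unit vector $u(x)=(\sqrt{1-\|x\|^2},x)\in\R^d$. Its Jacobian satisfies
\begin{equation}\label{eq:jac}
Du(x)^\top u(x)=0,\qquad\|Du(x)\|_{\mathrm{op}}^2=\frac1{1-\|x\|^2}\le\frac43 .
\end{equation}
For $\beta\ge2$, let $\nu_\beta$ be the density on $\R$ proportional to $(1-y^2)_+^\beta$. It is continuously differentiable, and a Beta integral shows that its Fisher information is
\begin{equation}\label{eq:fisher}
\int\frac{(\nu_\beta')^2}{\nu_\beta}=\frac{\beta(2\beta+1)}{\beta-1}\le5\beta .
\end{equation}
Given a set $\cA$ of unit vectors, we call a centered random vector $W$ a \emph{$J$-noise} if $\|W\|\le1/2$ and, for each $a\in\cA$, the variable $a^\top W$ has a continuously differentiable density $\varphi_a$ on $\R$ with Fisher information at most $J$.

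Let $X\in\mathcal Q$ be such that the variables $2\sqrt m\,X_i$ are independent with density $\nu_2$. Let $W_1,\dots,W_n$ be independent copies of a $J$-noise, independent of $X$. For a parameter $K$, the losses are
\begin{equation}\label{eq:loss}
z_t=W_t-\Delta_tu(X),\qquad\Delta_t=\frac{m}{\sqrt{Jn}}\,e^{Kt/n}.
\end{equation}
They are oblivious, and $\|z_t\|\le1$ provided that $\Delta_n\le1/2$.

\begin{lemma}\label{lem:scales}
For $K\ge1$, every player on $\cA$ facing the losses \eqref{eq:loss} satisfies
\[
\E\sum_{t=1}^n\bigl(a_t-u(X)\bigr)^\top z_t\ge\frac m{81}\sqrt{\frac{nK}{J}} .
\]
\end{lemma}
\begin{proof}
By conditioning on its internal randomness, we may assume that the player is deterministic. Let
\[
r_t=\E\bigl(a_t-u(X)\bigr)^\top z_t=\frac{\Delta_t}{2}\,\E\|a_t-u(X)\|^2,\qquad G=\sum_{t=1}^nr_t .
\]
We bound $r_t$ from below by the van Trees argument; see \citet{GL95}. The joint density of $X$ and the observations $y_s=a_s^\top z_s$, $s<t$, is
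\[
\psi(x,y)=\pi(x)\prod_{s<t}\varphi_{a_s}\bigl(y_s+\Delta_sa_s^\top u(x)\bigr),
\]
where $\pi$ is the density of $X$ and $a_s$ is a function of $y_1,\dots,y_{s-1}$. By \eqref{eq:jac}, the score $\sigma=\nabla_x\log\psi$ equals
\[
\sigma=\nabla\log\pi(X)+\sum_{s<t}\Delta_s\frac{\varphi_{a_s}'}{\varphi_{a_s}}(a_s^\top W_s)\,Du(X)^\top\bigl(a_s-u(X)\bigr).
\]
The term of index $s$ has mean zero given $X$ and the earlier rounds, so all the terms are orthogonal. Thus \eqref{eq:jac} and \eqref{eq:fisher} give
\[
\E\|\sigma\|^2\le40m^2+\frac43J\sum_{s<t}\Delta_s^2\,\E\|a_s-u(X)\|^2\le40m^2+3J\sum_{s<t}\Delta_sr_s .
\]
Let $\hat x$ consist of the last $m$ coordinates of $a_t$. The function $\psi$ is continuously differentiable in $x$ and vanishes on the boundary of $\mathcal Q$. Its gradient is zero wherever $\psi$ is zero. Integration by parts in $x$ therefore gives $\E(\hat x-X)^\top\sigma=m$. Since $\|\hat x-X\|\le\|a_t-u(X)\|$, the Cauchy--Schwarz inequality yields $m^2\le(2r_t/\Delta_t)\,\E\|\sigma\|^2$. Consequently
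\[
r_tS_t\ge m^2,\qquad\text{where}\qquad S_t=80m\sqrt{Jn}\,e^{-Kt/n}+6J\sum_{s<t}e^{-K(t-s)/n}r_s .
\]
Now $\sum_{j\ge1}e^{-Kj/n}\le n/K$. A second application of Cauchy--Schwarz gives
\[
m^2n^2\le\Bigl(\sum_t\sqrt{r_tS_t}\Bigr)^2\le G\sum_tS_t\le G\,\frac nK\bigl(80m\sqrt{Jn}+6JG\bigr).
\]
Writing $G=gm\sqrt{nK/J}$, this reads $1\le80g/\sqrt K+6g^2$. As $K\ge1$, it forces $g\ge1/81$.
\end{proof}

We first apply the lemma to a finite subset of a spherical cap. As in the shifted domains of \citet{Sha15}, noise in a single direction then masks every action. Divide $\mathcal Q$ into $M^m$ equal cubes, and let $\cA_M$ be the image of their centers under $u$.

\begin{theorem}\label{th:cap}
Let $d\ge2$, $n\ge d^2$ and $M\ge27$. For every player on $\cA_M$, which has $M^{d-1}$ elements, there is an oblivious adversary with $\|z_t\|\le1$ such that
\[
R_n\ge\frac{d-1}{1300}\sqrt{n\log\min\{M,\,4\sqrt n/d\}} .
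\]
\end{theorem}
\begin{proof}
Let $W=\xi e_1/2$, where $\xi$ has density $\nu_2$. The first coordinate of every action is at least $\sqrt3/2$, so $W$ is a $J$-noise with $J=64$ by \eqref{eq:fisher}. Choose $K$ so that $e^K=\min\{M,4\sqrt n/d\}$. Then $K\ge1$ and $\Delta_n\le1/2$.

Every $x\in\mathcal Q$ is within distance $1/(2M)$ of a center $x'$. By \eqref{eq:jac},
\[
1-u(x')^\top u(x)=\tfrac12\|u(x')-u(x)\|^2\le\frac1{6M^2}.
\]
Replacing the comparator $u(X)$ by the best action of $\cA_M$ thus costs at most
\[
\frac{n\Delta_n}{6M^2}=\frac{e^K}{6M^2}\,m\sqrt{n/J}\le\frac m{162}\sqrt{n/J}.
\]
By Lemma~\ref{lem:scales}, some value of $X$ gives $R_n\ge\frac m{162}\sqrt{nK/64}$.
\end{proof}

On the whole ball the noise has to be spread over all directions, which multiplies $J$ by a factor of order $d$.

\begin{theorem}\label{th:ball}
Let $n\ge d\ge2$, and let the actions and the loss vectors range over the Euclidean unit ball. For every player there is an oblivious adversary such that
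\[
R_n\ge\frac1{3000}\sqrt{dn\log(9n/d)} .
\]
In particular, the minimax regret on the ball is of order $\sqrt{dn\log(2n/d)}$.
\end{theorem}
\begin{proof}
Let $2W$ have density proportional to $(1-\|w\|^2)_+^2$ on $\R^d$. For a unit vector $a$, the variable $2a^\top W$ has density $\nu_{(d+3)/2}$. By \eqref{eq:fisher}, $W$ is a $J$-noise for the sphere with $J=36d$. Take $e^K=3\sqrt{n/d}$, so that $K\ge1$ and $\Delta_n\le1/2$.

Write $a_t=\rho_tb_t$ with $0\le\rho_t\le1$ and $\|b_t\|=1$. A player on the sphere can simulate the given one by playing $b_t$ and multiplying its observation by $\rho_t$. Moreover, $1-a_t^\top u\ge\frac12(1-b_t^\top u)$ for every unit vector $u$. Lemma~\ref{lem:scales} therefore gives $R_n\ge\frac m{162}\sqrt{nK/(36d)}$ for some value of $X$. The lower bound follows since $m\ge d/2$.

For the upper bound, Theorem~6 of \citet{BCK12} and the last display of its proof give $R_n\le\gamma n+\eta^{-1}\log(1/\gamma)+\eta dn$ whenever $\gamma\in(0,1)$ and $\eta d\le1/2$. If $n\ge9d$, take $\gamma=\sqrt{d/n}$ and $\eta=\sqrt{\log(n/d)/(dn)}$. Otherwise use $R_n\le2n$.
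\end{proof}

\section{The minimax regret in all regimes}\label{sec:all}
It remains to check that the preceding bounds cover every value of the parameters.

\begin{theorem}\label{th:rate}
For all $n\ge1$, $d\ge2$ and $2\le N\le\infty$,
\[
V(n,d,N)\asymp\min\Bigl\{n,\ \sqrt{dn\log(1+N/d)},\ d\sqrt{n\log(2+n/d^2)}\Bigr\}.
\]
The same holds if the adversary is required to be oblivious.
\end{theorem}
\begin{proof}
Let $L=\log(1+N/d)$, and note that $L\le\log N$. The upper bound $2n$ is trivial, and the third upper bound is \eqref{eq:compact}. If $N\ge d$, the second follows from Theorem~\ref{th:upper}. If $N<d$, the actions span at most $N$ dimensions, so that theorem gives $C\sqrt{Nn}$. This suffices because $N\log2\le dL$ in that case.

For the lower bound, we first claim that oblivious adversaries force
\begin{equation}\label{eq:base}
R_n\ge c\min\{n,\ \sqrt{dnL},\ d\sqrt n\}
\end{equation}
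on some set of at most $N$ actions. If $d\ge4$ and $N\ge2d$, this follows from Theorem~\ref{th:iid}, since $\log(N/d)\ge L/2$. Otherwise take as actions $k=\min\{N,d\}\ge2$ vectors of the canonical basis. The $k$-armed bandit bound of \citet[Theorem~5.1]{ACFS02} gives $R_n\ge\frac1{20}\min\{n,\sqrt{kn}\}$. This implies \eqref{eq:base}, because $dL\le N\le2k$ when $N<2d$, and $d\le3\sqrt k$ when $d\le3$.

If $n<d^2$, then $n\le d\sqrt n$. If $N<27^d$, then $\sqrt{dnL}\le2d\sqrt n$. In both cases \eqref{eq:base} is already the desired bound. In the remaining case we apply Theorem~\ref{th:cap} with $M=\lfloor N^{1/d}\rfloor$, or with any $M\ge27n$ if $N=\infty$. The proof is completed by noting that $\log M\ge L/(2d)$ for finite $N$, and that $\log(4\sqrt n/d)\ge\frac12\log(2+n/d^2)$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Arimoto(1973)]{Ari73}
S.~Arimoto. On the converse to the coding theorem for discrete memoryless channels. \emph{IEEE Transactions on Information Theory}, 19, 1973.

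\bibitem[arXiv:2612.50364(2026)]{Drift26}
The price of recovery in linear bandits under predictable drift. Preprint, arXiv:2612.50364.

\bibitem[Auer et~al.(2002)]{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32, 2002.

\bibitem[Bacchiocchi et~al.(2026)]{BCC26}
F.~Bacchiocchi, T.~Cesari and R.~Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.

\bibitem[Bubeck et~al.(2012)]{BCK12}
S.~Bubeck, N.~Cesa-Bianchi and S.~Kakade. Towards minimax policies for online linear optimization with bandit feedback. arXiv:1202.3079, 2012.

\bibitem[Calderbank et~al.(1997)]{CCKS97}
A.~Calderbank, P.~Cameron, W.~Kantor and J.~Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. \emph{Proceedings of the London Mathematical Society}, 75, 1997.

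\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL06}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Chase et~al.(2025)]{CIM25}
Z.~Chase, S.~Ito and I.~Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. Preprint, 2025.

\bibitem[Dani et~al.(2008)]{DHK08}
V.~Dani, T.~Hayes and S.~Kakade. The price of bandit information for online optimization. In \emph{NIPS 20}, 2008.

\bibitem[Delyon(2009)]{Del09}
B.~Delyon. Exponential inequalities for sums of weakly dependent variables. \emph{Electronic Journal of Probability}, 14, 2009.

\bibitem[Foster et~al.(2020)]{FGMZ20}
D.~Foster, C.~Gentile, M.~Mohri and J.~Zimmert. Adapting to misspecification in contextual bandits. In \emph{NeurIPS}, 2020.

\bibitem[Gill and Levit(1995)]{GL95}
R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

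\bibitem[Gopalan(2026)]{Gop26}
A.~Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

\bibitem[He and Zhang(2026)]{HZ26}
L.~He and L.~Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.

\bibitem[Ito(2024)]{Ito24}
S.~Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. In \emph{NeurIPS}, 2024.

\bibitem[Jacobsen et~al.(2026)]{JBIC26}
A.~Jacobsen, D.~Baudry, S.~Ito and N.~Cesa-Bianchi. A perturbation approach to unconstrained linear bandits. arXiv:2603.28201, 2026.

\bibitem[Kerdock(1972)]{Ker72}
A.~Kerdock. A class of low-rate nonlinear binary codes. \emph{Information and Control}, 20, 1972.

\bibitem[Lattimore and Szepesv\'ari(2019)]{LS19}
T.~Lattimore and C.~Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. In \emph{COLT}, 2019.

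\bibitem[Li et~al.(2019)]{LWZ19}
Y.~Li, Y.~Wang and Y.~Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. In \emph{COLT}, 2019.

\bibitem[Rusmevichientong and Tsitsiklis(2010)]{RT10}
P.~Rusmevichientong and J.~Tsitsiklis. Linearly parameterized bandits. \emph{Mathematics of Operations Research}, 35, 2010.

\bibitem[Russo and Van~Roy(2016)]{RV16}
D.~Russo and B.~Van~Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Shamir(2015)]{Sha15}
O.~Shamir. On the complexity of bandit linear optimization. In \emph{COLT}, 2015.

\bibitem[Talagrand(1995)]{Tal95}
M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES}, 81, 1995.

\bibitem[Wang(2026)]{Wan26}
K.~Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457, 2026.

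\bibitem[Zimmert and Lattimore(2022)]{ZL22}
J.~Zimmert and T.~Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. In \emph{COLT}, 2022.

\end{thebibliography}
\end{document}
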